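\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Val}{\mathbf{Val}}
\newcommand{\aVal}{\mathbf{aVal}}
\newcommand{\cVal}{\mathbf{cVal}}
\newcommand{\reg}{\mathbf{reg}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\swc}{\sigma^{\mathsf{wc}}}
\newcommand{\PTIME}{\textsf{PTIME}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\PSPACE}{\textsf{PSPACE}}

\title{Regret in Discounted-Sum Games by Backward Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hunter, P\'erez and Raskin showed that, for a fixed discount factor, the regret
threshold problem for discounted-sum games against an unrestricted environment
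is in \NP. We give a short proof of a stronger statement: in the same setting,
the minimal regret can be computed exactly in polynomial time. The proof rests
on a one-step recurrence for the best worst-case payoff that is compatible with
a given bound on the regret. The only outside result it uses is the classical
solution of zero-sum discounted games.
\end{abstract}

\section{Introduction}

In a discounted-sum game, a controller (Eve) and her environment (Adam) move a
token forever along the edges of a weighted graph. Eve collects the weights, and
the one met at turn $i$ is multiplied by $\lambda^i$. A strategy of hers can be
judged by its \emph{guarantee}, the payoff it secures whatever Adam does. It can
also be judged by its \emph{regret}, the most that it loses compared with a
strategy chosen in full knowledge of Adam's. The \emph{regret threshold problem}
asks whether the least possible regret is below a given rational number,
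strictly or non-strictly.

The minimal guarantee Adam can impose is found by backward induction. Regret
resists this method, because a strategy of minimal regret may have to play
subgames with more regret than necessary~\cite{fgr10}. The following instance of
an example from~\cite{hpr16} shows why.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[->,>=stealth,auto,
  ve/.style={rectangle,draw,minimum size=7mm},
  va/.style={circle,draw,minimum size=7mm}]
\node[va] (b) at (0,0) {$b$};
\node[ve] (i) at (2,0) {$v_I$};
\node[va] (a) at (4,0) {$a$};
\node[va] (c) at (6,0) {$c$};
\path (i) edge node[swap] {$1$} (b)
      (i) edge[bend left] node {$0$} (a)
      (a) edge[bend left] node {$0$} (i)
      (a) edge node {$16$} (c)
      (b) edge[loop left] node {$1$} (b)
      (c) edge[loop right] node {$16$} (c);
\end{tikzpicture}
\caption{Eve owns the square vertex, and $\lambda=1/2$.}\label{fig:wait}
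\end{figure}

\begin{example}\label{ex:wait}
In Figure~\ref{fig:wait}, let $\sigma^i$ move to $a$ on the first $i$ visits to
$v_I$, and to $b$ on the next. Its guarantee is $2\cdot4^{-i}$ and its regret is
$\max\{14\cdot4^{-i},\,2-2\cdot4^{-i}\}$. The regret is smallest for $\sigma^2$,
where it equals $15/8$. Yet when the token returns to $v_I$, this strategy
continues as $\sigma^1$, whose regret is $7/2$. Eve needs the higher guarantee
of $\sigma^1$ to limit her regret about having passed over $b$ at the start.
\end{example}

In fact, the guarantee is the only thing besides the regret that one needs to
know about a continuation. So we treat regret as a budget and maximize the
guarantee within that budget. This quantity does obey a backward induction. The
budget is divided by $\lambda$ at each turn, and so it soon stops being a
constraint.

\subparagraph{Previous works.}
Hunter, P\'erez and Raskin~\cite[Theorem~1]{hpr16} proved that the threshold
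problem is in \NP{} when $\lambda$ is fixed and Adam may use any strategy. They
describe regret through deviations from infinite plays, settle zero regret with
a safety game, and unfold the game to polynomial depth. They then prove a
structure theorem: regret is minimized by playing optimistically first and
pessimistically afterwards. Their algorithm guesses such a strategy and checks
it in an auxiliary game. Cadilhac, P\'erez and van den Bogaard~\cite{cpb19} give
another proof of the structure theorem, and obtain a \PSPACE{} bound when
$\lambda$ is part of the input. They too guess a switching strategy, which they
evaluate using succinct descriptions of long paths.

\subparagraph{Contributions.}
We reprove the \NP{} bound, and improve it to \PTIME, with three short lemmas
about the first move of the game. We need no structure theorem, no procedure for
evaluating a strategy and no auxiliary game. The same argument yields the exact
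regret and a strategy that attains it. Table~\ref{tab:sum} compares the bounds.
To our knowledge, those in its first two rows have not been stated before.

We treat neither the restricted adversaries (positional and word strategies)
also studied in~\cite{hpr16}, nor discount factors given in the input. For
$\lambda$ given in binary our induction may have exponential depth, so it does
not replace the bound of~\cite{cpb19}.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
 & Hunter et al.~\cite{hpr16} & Theorem~\ref{thm:main}\\
\hline\hline
regret threshold ($<$ or $\le$) & \NP & \PTIME\\
exact regret value & polynomial space & polynomial time\\
zero regret & \PTIME & \PTIME\\
\hline
\end{tabular}
\caption{Upper bounds for fixed $\lambda$, against all strategies of Adam.}
\label{tab:sum}
\end{table}

\subparagraph{Other related works.}
Several ingredients are borrowed, although we prove them afresh. Measuring
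regret by the best co-operative alternative to a move goes back to Filiot, Le
Gall and Raskin~\cite{fgr10}. Our Lemma~\ref{lem:step} is a one-step form of
this idea and of~\cite[Lemma~6]{hpr16}. The gap in Lemma~\ref{lem:gap} is
essentially~\cite[Corollary~1]{hpr16}; we use the same quantity on edges, with a
pigeonhole argument in place of the safety game. The depth at which we stop is
that of~\cite[Lemma~7]{hpr16}. Carrying a rescaled threshold through a dynamic
program is a standard device for discounted Markov decision
processes~\cite{white93}. Dynamic programs for discounted regret are also known
in other models, namely repeated games~\cite{klw16} and control against a
lookahead benchmark~\cite{ps26}.

\subparagraph{Structure of the paper.}
Section~\ref{sec:prelim} fixes notation and states the classical result that we
use. Section~\ref{sec:main} contains the whole proof.

\section{Preliminaries}\label{sec:prelim}

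An \emph{arena} $G=(V,V_\exists,E,w,v_I)$ consists of a finite directed graph
$(V,E)$, weights $w:E\to\mathbb Q$, an initial vertex $v_I$, and the set
$V_\exists$ of Eve's vertices. The other vertices are Adam's. Every vertex has a
successor. We may assume that each of Eve's has at least two, since a vertex
with only one can be handed to Adam. Numbers are written in binary. The discount
factor $\lambda=p/q\in(0,1)$, with $p,q$ positive integers, is \emph{fixed}
throughout.

A player's \emph{strategy from $u$} picks a successor for every finite path that
starts at $u$ and ends at a vertex of that player. It is \emph{positional} if
the choice depends only on the last vertex; such a strategy can be used from any
vertex. We write $\sigma,\sigma'$ for strategies of Eve and $\tau$ for
strategies of Adam. Two strategies $\sigma,\tau$ from $u$ determine an infinite
path $v_0v_1\dots$ with $v_0=u$, whose payoff is
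$\Val^u(\sigma,\tau)=\sum_{i\ge0}\lambda^i w(v_i,v_{i+1})$. All payoffs lie in
$[-B/2,B/2]$, where $B=2\max_{(u,v)\in E}|w(u,v)|/(1-\lambda)$.

\subparagraph{Antagonistic and co-operative values.}
The \emph{guarantee} of $\sigma$, the \emph{antagonistic value} and the
\emph{co-operative value} are, respectively,
\[
\aVal^u(\sigma)=\inf_\tau\Val^u(\sigma,\tau),\qquad
\aVal^u=\sup_\sigma\aVal^u(\sigma),\qquad
\cVal^u=\sup_{\sigma,\tau}\Val^u(\sigma,\tau).
\]

\begin{lemma}[from~\cite{shapley53,hmz13}]\label{lem:classic}
Eve has a positional strategy $\swc$ with $\aVal^u(\swc)=\aVal^u$ for all $u$.
The values $\aVal^u$ are rational. For fixed $\lambda$, these values and $\swc$
can be computed in polynomial time.
\end{lemma}

Giving all vertices to Eve, we can compute the values $\cVal^u$ in the same way.
From them we get, for each edge $(u,v)$ with $u\in V_\exists$, the \emph{best
alternative}
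\[
\cVal^u_{\lnot v}=\max\{w(u,x)+\lambda\,\cVal^x : (u,x)\in E,\ x\ne v\}.
\]
Let $D$ be the product of the denominators of all the numbers $w(u,v)$,
$\aVal^u$ and $\cVal^u_{\lnot v}$. It has polynomially many bits.

\subparagraph{Regret.}
With all strategies ranging over those from $u$, put
\[
\reg^u(\sigma)=\sup_{\tau,\sigma'}
  \bigl(\Val^u(\sigma',\tau)-\Val^u(\sigma,\tau)\bigr),\qquad
\Reg^u=\inf_\sigma\reg^u(\sigma).
\]
These numbers lie in $[0,B]$. The \emph{regret value} of the game is
$\Reg(G)=\Reg^{v_I}$. Taking $\sigma'=\swc$ shows that
\begin{equation}\label{eq:short}
0\le\aVal^u-\aVal^u(\sigma)\le\reg^u(\sigma).
\end{equation}

\section{Regret against an unrestricted Adam}\label{sec:main}

\begin{theorem}\label{thm:main}
Fix a rational $\lambda\in(0,1)$. Given an arena $G$, the regret value $\Reg(G)$
against all strategies of Adam is rational and can be computed in polynomial
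time. In particular, given also $r\in\mathbb Q$, deciding $\Reg(G)<r$ and
deciding $\Reg(G)\le r$ are both in \PTIME, and hence in \NP.
\end{theorem}

We begin by splitting off the first move. For a strategy $\sigma$ from $u$ and a
successor $v$ of $u$, the \emph{continuation} $\sigma_v$ is the strategy from
$v$ given by $\sigma_v(\rho)=\sigma(u\rho)$. We define $\tau_v$ likewise. To
choose a strategy from $u$ is to choose a first move, if the player owns $u$,
and one continuation for each successor. These choices are \emph{independent},
because they concern disjoint sets of paths. This is where we use that Adam is
unrestricted.

\begin{lemma}\label{lem:step}
Let $\sigma$ be a strategy of Eve from $u$. If $u\notin V_\exists$ then, with
$v$ ranging over the successors of $u$,
\begin{equation}\label{eq:adam}
\aVal^u(\sigma)=\min_v\bigl(w(u,v)+\lambda\,\aVal^v(\sigma_v)\bigr),\qquad
\reg^u(\sigma)=\lambda\max_v\reg^v(\sigma_v).
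\end{equation}
If $u\in V_\exists$ and $\sigma(u)=v$, then
\begin{equation}\label{eq:eve}
\aVal^u(\sigma)=w(u,v)+\lambda\,\aVal^v(\sigma_v),\qquad
\reg^u(\sigma)=\max\bigl\{\lambda\,\reg^v(\sigma_v),\
   \cVal^u_{\lnot v}-\aVal^u(\sigma)\bigr\}.
\end{equation}
\end{lemma}
\begin{proof}
If the first edge is $(u,v)$, then
$\Val^u(\sigma,\tau)=w(u,v)+\lambda\Val^v(\sigma_v,\tau_v)$. This gives both
formulas for the guarantee.

For the regret, consider the pairs $\sigma',\tau$ for which the two compared
plays both begin with a given edge $(u,v)$. Its weight cancels, so the supremum
of $\Val^u(\sigma',\tau)-\Val^u(\sigma,\tau)$ over these pairs is
$\lambda\,\reg^v(\sigma_v)$. If $u$ is Adam's, every pair is of this kind for
some $v$. If $u$ is Eve's, there remain the pairs with $\sigma'(u)=x\ne v$. For
a given $x$, the first payoff depends only on $\sigma'_x$ and $\tau_x$, and the
second only on $\tau_v$. By independence, the supremum of their difference is
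$w(u,x)+\lambda\,\cVal^x-\aVal^u(\sigma)$. Maximize over $x$.
\end{proof}

\subparagraph{Isolating 0-regret.}
A first consequence is that a positive regret value cannot be very small. Put
$\delta=1/(Dq)$ and $\varepsilon=\lambda^{|V|}\delta$.

\begin{lemma}\label{lem:gap}
Either $\Reg(G)=0$ or $\Reg(G)\ge\varepsilon$.
\end{lemma}
\begin{proof}
We claim that every $u$ with $\Reg^u<\delta$ has a successor $v$ with
$\Reg^u=\lambda\,\Reg^v$. If $u$ is Adam's, then~\eqref{eq:adam} and
independence give $\Reg^u=\lambda\max_v\Reg^v$. If $u$ is Eve's, choose $v$ so
that $\Reg^u$ is the infimum over the strategies with first move $v$. The number
\[
e(u,v)=\cVal^u_{\lnot v}-w(u,v)-\lambda\,\aVal^v
\]
is an integer multiple of $\delta$. By~\eqref{eq:short} applied to $\sigma_v$,
every $\sigma$ with first move $v$ satisfies
\begin{equation}\label{eq:sandwich}
e(u,v)\ \le\ \cVal^u_{\lnot v}-\aVal^u(\sigma)\ \le\
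e(u,v)+\lambda\,\reg^v(\sigma_v).
\end{equation}
In view of~\eqref{eq:eve}, the left inequality gives $e(u,v)\le\Reg^u<\delta$,
so $e(u,v)\le0$. The right inequality then gives
$\reg^u(\sigma)=\lambda\,\reg^v(\sigma_v)$. Taking infima proves the claim.

If $0<\Reg(G)<\varepsilon$, we can apply the claim $|V|$ times in a row,
starting at $v_I$. This yields vertices with the regret values
$\Reg(G)/\lambda^k$ for $k=0,\dots,|V|$. But $|V|$ vertices cannot have $|V|+1$
distinct values.
\end{proof}

\subparagraph{Deciding regret below $r$.}
For a real budget $r>0$, define
\[
F_r(u)=\sup\{\aVal^u(\sigma):\reg^u(\sigma)<r\},
\]
with $\sup\emptyset=\max\emptyset=-\infty$. Thus $\Reg(G)<r$ if and only if
$F_r(v_I)>-\infty$.

\begin{lemma}\label{lem:rec}
If $r>B$, then $F_r(u)=\aVal^u$. For every $r>0$, writing
$z_v=w(u,v)+\lambda F_{r/\lambda}(v)$ for each successor $v$ of $u$, we have
\begin{equation}\label{eq:rec}
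F_r(u)=
\begin{cases}
\min_v z_v & \text{if } u\notin V_\exists,\\[2pt]
\max\{z_v : \cVal^u_{\lnot v}-z_v<r\} & \text{if } u\in V_\exists.
\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
If $r>B$, every strategy has regret less than $r$. This gives the first
statement.

Let $u$ be Adam's. By~\eqref{eq:adam}, $\sigma$ has regret less than $r$ exactly
when every $\sigma_v$ has regret less than $r/\lambda$. The finitely many
continuations are chosen independently, so the supremum of the minimum
in~\eqref{eq:adam} is the minimum of the suprema $z_v$.

Let $u$ be Eve's, and fix her first move $v$. By~\eqref{eq:eve}, $\sigma$ has
regret less than $r$ exactly when
\[
\reg^v(\sigma_v)<r/\lambda\qquad\text{and}\qquad
\aVal^u(\sigma)>\cVal^u_{\lnot v}-r.
\]
Under the first condition alone, the supremum of $\aVal^u(\sigma)$ is $z_v$. The
second condition is a lower bound on the very quantity being maximized. It
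leaves the supremum unchanged if $z_v>\cVal^u_{\lnot v}-r$, and leaves no
strategy otherwise. Maximize over $v$.
\end{proof}

\begin{proposition}\label{pro:strict}
For fixed $\lambda$, given $G$ and a rational $r>0$, one can decide in
polynomial time whether $\Reg(G)<r$.
\end{proposition}
\begin{proof}
Take an integer $N\ge0$ with $\lambda^NB<r$, and consider the table whose row
$n$ is $F_{r/\lambda^n}$, for $0\le n\le N$. By Lemma~\ref{lem:rec}, row $N$
consists of the antagonistic values, and each other row follows from the next in
$O(|E|)$ arithmetic operations. Row $0$ gives the answer. By downward induction,
the finite entries of row $n$, and the finite $z_v$ used to compute them, are
integer multiples of $1/(Dq^{N-n})$. Their absolute values are at most $B/2$.
The least possible $N$ is $O(1+\log(1+B/r))$, and with this choice the table has
polynomially many entries, each of polynomially many bits.
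\end{proof}

\subparagraph{Computing the regret value.}
It remains to see that $\Reg(G)$ lies on a known grid.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $R=\Reg(G)$, let $N\ge0$ be least with $\lambda^NB<\varepsilon$, and let
$K=Dq^N$. The integer $K$ can be computed in polynomial time. We claim that $R$
is an integer multiple of $1/K$.

By Lemma~\ref{lem:gap} we may assume $R\ge\varepsilon$. Then the table of
Proposition~\ref{pro:strict} can be built with this same $N$ for every real
$r\ge R$. The budget $r$ enters the computation only through the tests
in~\eqref{eq:rec}, which in row $n$ read
\begin{equation}\label{eq:test}
\lambda^n\bigl(\cVal^u_{\lnot v}-z_v\bigr)<r.
\end{equation}
The left side is $+\infty$ or a multiple of $1/K$. If $R$ were not a multiple of
$1/K$, then $r=R$ and a slightly larger $r$ would give the same outcome in every
test, and so the same table. This is impossible, since $\Reg(G)<r$ is false for
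the first and true for the second. The claim follows.

Hence $KR$ is the least integer $m\in[0,KB]$ with $\Reg(G)<(m+1)/K$. Binary
search finds it with polynomially many calls to Proposition~\ref{pro:strict}.
\end{proof}

\subparagraph{Regret-minimizing strategies.}
The theorem is now proved. We add that an optimal strategy can be read off from
the same argument.

\begin{corollary}
For fixed $\lambda$, one can construct in polynomial time a strategy $\sigma$
with $\reg^{v_I}(\sigma)=\Reg(G)$ whose only memory is a turn counter with
polynomially many values. If $\Reg(G)=0$, it is positional.
\end{corollary}
\begin{proof}
Keep $R$, $N$ and $K$ as above, and suppose first that $R>0$.
By~\eqref{eq:test}, all $r\in(R,R+1/K]$ give the same computation. Let
$\sigma^{(N)}=\swc$. For $n<N$, let $\sigma^{(n)}$ have all its continuations
equal to $\sigma^{(n+1)}$. At a vertex of Eve, let its first move attain the
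maximum in~\eqref{eq:rec} for row $n$, or be arbitrary if that entry is
$-\infty$. By Lemma~\ref{lem:step} and downward induction, if the entry of $u$
in row $n$ is finite, then it equals $\aVal^u(\sigma^{(n)})$ and
$\reg^u(\sigma^{(n)})<r/\lambda^n$. So $\reg^{v_I}(\sigma^{(0)})<r$ for all
these $r$, and $\sigma^{(0)}$ has regret $R$.

If $R=0$, compute $Z=\{u:\Reg^u=0\}$ by Theorem~\ref{thm:main}. The proof of
Lemma~\ref{lem:gap} shows that Adam's vertices in $Z$ have all their successors
in $Z$, and that each vertex $u\in Z$ of Eve has a successor $v\in Z$ with
$e(u,v)\le0$. Let $\sigma$ be a positional strategy that chooses such
successors. By Lemma~\ref{lem:step} and~\eqref{eq:sandwich}, the number
$\mu=\max_{u\in Z}\reg^u(\sigma)$ satisfies $\mu\le\lambda\mu$. Hence $\mu=0$.
\end{proof}

\begin{example}
In the game of Example~\ref{ex:wait} we have $\cVal^{v_I}_{\lnot b}=16$ and
$\cVal^{v_I}_{\lnot a}=2$. At $v_I$, the candidates in~\eqref{eq:rec} are
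$z_b=2$, allowed when $14<r$, and $z_a=F_{4r}(v_I)/4$, allowed when $2-z_a<r$.
Therefore $F_r(v_I)$ equals $2$ for $r>14$, then $1/2$ for $7/2<r\le14$, then
$1/8$ for $15/8<r\le7/2$, and $-\infty$ for $0<r\le15/8$. The finite values are
the guarantees of $\sigma^0$, $\sigma^1$ and $\sigma^2$, and $\Reg(G)=15/8$.
\end{example}

\end{document}
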